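# A SHORT PROOF OF SPARSE RECOVERY IN UNIONS OF ORTHONORMAL BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short proof of the theorem of Gribonval and Nielsen on the uniqueness of sparse representations in a union of $L\ge2$ orthonormal bases with coherence $M$. The proof sums one elementary inequality over the bases, and needs neither linear programming duality nor estimates on an inverse Gram matrix. The same inequality gives their result for arbitrary dictionaries. For $L\ge3$ it also improves their sparsity threshold to $(L-1)/((2L-3)M)$. Examples in large dimension show that this constant is optimal among bounds valid in all dimensions.

## 1. INTRODUCTION

Let $\mathcal H=\mathbb R^N$ or $\mathbb C^N$. A **dictionary** is a matrix $\mathbf D=[g_1,\dots,g_K]$ whose columns have unit norm and span $\mathcal H$. If $K>N$, a signal $y\in\mathcal H$ has many representations $y=\mathbf D\alpha$. Two classical ways of selecting a sparse one are

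$$\text{minimize}\quad\|\alpha\|_0\quad\text{subject to } y=\mathbf D\alpha, \tag{1}$$

where $\|\alpha\|_0$ is the number of nonzero entries, and its convex relaxation

$$\text{minimize}\quad\|\alpha\|_1\quad\text{subject to } y=\mathbf D\alpha. \tag{2}$$

Donoho and Huo [1] and Elad and Bruckstein [2] showed that, for a pair of orthonormal bases, a sparse enough representation is the only solution of both problems. Gribonval and Nielsen [3, 4] extended this to arbitrary dictionaries [3, Th. 1] and to unions of $L$ orthonormal bases [3, Th. 3]. The first extension already has a very short proof. Our subject is the second.

We know of two earlier proofs for general $L$. The original one [4], following [2], bounds the kernel vectors of $\mathbf D$ by setting up a linear program and working with its dual. Tropp [5] expands the inverse Gram matrix of the active vectors in a Neumann series, sums a majorant by block inversion, and applies his Exact Recovery Condition. Li and Zhong [6] follow Tropp's method for non-orthogonal blocks. For two blocks there is also a direct optimization over kernel vectors, due to Feuer and Nemirovski [7] and extended in [8].

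The proof below starts from the same coordinate estimate as [1, 2, 4], and sums it as in the proof of the uncertainty principle of [4] (see also [6, Th. 2]). The additional step is to keep the mass lying *outside* the support in each basis, and to give all these masses the smallest of their coefficients. They then add up to a known total, and the recovery condition appears with nothing left to optimize.

Section 2 fixes notation and Section 3 proves the inequality. Sections 4 and 5 apply it to arbitrary dictionaries and to unions of bases. The complete proof of [3, Th. 3] consists of Lemma 1, its two corollaries, and the few lines following Theorem 2. It uses no result from the literature.

## 2. NOTATIONS

We write $S(\alpha)=\{k:\alpha_k\ne0\}$ for the **support** of $\alpha$, and $x_S$ for the restriction of $x$ to a set $S$. The **spark** $Z(\mathbf D)$ is the least value of $\|x\|_0$ over nonzero $x\in\mathrm{Ker}(\mathbf D)$. The **coherence** is

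$$M:=\max_{j\ne k}|\langle g_j,g_k\rangle|.$$

We assume $M>0$, since otherwise the kernel is trivial. When we call $\alpha$ a solution of (1) or (2), the signal is always $y=\mathbf D\alpha$.

Partition the indices into **blocks** $I_1,\dots,I_L$, possibly empty, such that the vectors in each block are orthonormal. Given a set of indices $S$, put

$$m_l:=M\,\mathrm{card}(S\cap I_l),\qquad p_l:=\frac{m_l}{1+m_l}.$$

For each $S$ we number the blocks so that $m_1$, and hence $p_1$, is the smallest, and we define

$$\rho(S):=(1+m_1)\sum_{l\ge2}p_l. \tag{3}$$

## 3. MAIN RESULTS

**Lemma 1.** *For every set of indices $S$ and every $x\in\mathrm{Ker}(\mathbf D)$,*

$$\|x_S\|_1\le\rho(S)\,\|x\|_1. \tag{4}$$

*Proof.* We may assume $\|x\|_1=1$. Let $u_l$ and $v_l$ be the $\ell^1$ norms of $x$ on $I_l\cap S$ and on $I_l\setminus S$. For $k\in I_l\cap S$, the equation $\langle\mathbf Dx,g_k\rangle=0$ gives

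$$|x_k|=\Big|\sum_{j\notin I_l}x_j\langle g_j,g_k\rangle\Big|\le M(1-u_l-v_l).$$

Summing over these $k$ yields $u_l\le m_l(1-u_l-v_l)$, so

$$u_l\le p_l(1-v_l)\le p_l-p_1v_l .$$

Now sum over $l$. With $u=\|x_S\|_1$ we have $\sum_l v_l=1-u$, hence

$$u\le\sum_{l\ge1}p_l-p_1(1-u)=p_1u+\sum_{l\ge2}p_l .$$

Since $1-p_1=1/(1+m_1)$, this is (4). ∎

The passage from kernel vectors to uniqueness is the standard null space argument (see [1, 4] and [9, Ch. 4]). We include it for completeness.

**Corollary 1.** *If $\rho(S(\alpha))<1/2$, then $\alpha$ is the unique solution of (2).*

*Proof.* Let $S=S(\alpha)$ and $0\neq x\in\mathrm{Ker}(\mathbf D)$. By the triangle inequality and (4),

$$\|\alpha+x\|_1-\|\alpha\|_1\ge\|x\|_1-2\|x_S\|_1>0.\qquad∎$$

**Corollary 2.** *If $\rho(S)<1/2$ whenever $\mathrm{card}(S)\le\|\alpha\|_0$, then $\alpha$ is the unique solution of both (1) and (2).*

*Proof.* Suppose $\mathbf D\beta=\mathbf D\alpha$ and $\|\beta\|_0\le\|\alpha\|_0$. By Corollary 1, each of $\alpha$ and $\beta$ is the unique solution of the same problem (2). Thus $\beta=\alpha$. ∎

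## 4. ARBITRARY DICTIONARIES

Every dictionary splits into blocks of one vector. In that case Lemma 1 reduces to the usual proof of the following result, obtained independently by Gribonval and Nielsen and by Donoho and Elad.

**Theorem 1 ([3, Th. 1], [10]).** *Every dictionary satisfies $Z(\mathbf D)\ge1+1/M$. If*

$$\|\alpha\|_0<\frac12\Big(1+\frac1M\Big), \tag{5}$$

*then $\alpha$ is the unique solution of (1) and (2).*

*Proof.* Use the $K$ singletons and one empty block. Then $m_1=0$ and $\rho(S)=\mathrm{card}(S)\,M/(1+M)$. Under (5), Corollary 2 applies. For a nonzero kernel vector $x$, Lemma 1 gives $\rho(S(x))\ge1$, which is the bound on the spark. ∎

## 5. UNIONS OF BASES

Now let $\mathbf D=[\mathbf B_1,\dots,\mathbf B_L]$ be a union of $L\ge2$ orthonormal bases. We take the bases as blocks and write $\alpha^l$ for the part of $\alpha$ in the $l$-th one.

**Theorem 2 ([3, Th. 3]).** *Number the bases so that $\|\alpha^1\|_0\le\dots\le\|\alpha^L\|_0$. If*

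$$\sum_{l\ge2}\frac{M\|\alpha^l\|_0}{1+M\|\alpha^l\|_0}<\frac1{2(1+M\|\alpha^1\|_0)}, \tag{6}$$

*then $\alpha$ is the unique solution of (2). If*

$$\|\alpha\|_0<\Big(\sqrt2-1+\frac1{2(L-1)}\Big)\frac1M, \tag{7}$$

*then (6) holds and $\alpha$ is the unique solution of both (1) and (2).*

*Proof.* Condition (6) says that $\rho(S(\alpha))<1/2$, so the first claim is Corollary 1.

Assume (7) and let $\mathrm{card}(S)\le\|\alpha\|_0$. Put $n=L-1$ and $\sigma=\sum_{l\ge2}m_l$. If $\sigma=0$, then $\rho(S)=0$. Otherwise the concavity of $t/(1+t)$ gives $\sum_{l\ge2}p_l\le n\sigma/(n+\sigma)$, that is,

$$\rho(S)\le\frac{1+m_1}{1/\sigma+1/n}. \tag{8}$$

By (7) and the inequality $\sigma+1/(2\sigma)\ge\sqrt2$,

$$1+m_1<\sqrt2-\sigma+\frac1{2n}\le\frac12\Big(\frac1\sigma+\frac1n\Big).$$

Hence $\rho(S)<1/2$, and Corollary 2 applies. ∎

Two related results, which the proof did not need, also follow from Lemma 1.

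*The uncertainty principle* [3, Lemma 2]. For a nonzero kernel vector $x$ and $S=S(x)$, we have $\rho(S)\ge1$. This is equivalent to $\sum_{l\ge1}p_l\ge1$, or

$$\sum_{l=1}^L\frac1{1+M\|x^l\|_0}\le L-1.$$

Concavity then gives $Z(\mathbf D)\ge L/((L-1)M)$. Dictionaries attaining this bound are constructed in [11].

*The Exact Recovery Condition under (6)* [5]. The proof of Lemma 1 used only that $\mathbf Dx$ is orthogonal to the $g_k$ with $k\in S$. Suppose $\rho=\rho(S)<1/2$, so that these vectors are independent by (4). For $j\notin S$, let $\sum_{k\in S}c_kg_k$ be the orthogonal projection of $g_j$ on their span. Take $x$ equal to $c$ on $S$, to $-1$ at $j$, and to $0$ elsewhere. Then (4) gives $\|c\|_1\le\rho/(1-\rho)<1$, which is Tropp's condition.

For $L=2$ the constant in (7) is optimal [7], and the case $L\ge3$ is left undecided in [3]. Estimate (8) shows that there is then room for improvement: equality in the last step of the proof would require $\sigma=1/\sqrt2$, which exceeds the constant in (7).

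**Theorem 3.** *Let $L\ge3$ and $c_L:=(L-1)/(2L-3)$.*

1. *In any union of $L$ orthonormal bases, if $\|\alpha\|_0<c_L/M$, then $\alpha$ is the unique solution of (1) and (2).*
2. *For every integer $s\ge1$ and every sufficiently large $N$, there is a union of $L$ real orthonormal bases of $\mathcal H$ with coherence $M=1/((2L-3)s)$, and a vector $\alpha$ with $\|\alpha\|_0=c_L/M$ that is not the unique solution of (2).*

*Proof.* 1. Keep the notation of the previous proof, with $\sigma>0$, and write $c=c_L$. We have $m_1+\sigma<c\le2/3$, so $c\sigma<1/2$ and

$$\frac1\sigma-\frac1c=\frac{c-\sigma}{c\sigma}>2m_1 .$$

Since $1/c=2-1/n$, this reads $1/\sigma+1/n>2(1+m_1)$. Now use (8) and Corollary 2.

2. Put $M=1/((2L-3)s)$. Take disjoint index sets $J_1,\dots,J_L$, with sizes $d_1=1/M$ and $d_l=s$ for $l\ge2$. Put $a_1=1/2$ and $a_l=1/(2(L-1))$ for $l\ge2$. Then

$$\sum_l a_l=1,\qquad \frac1{d_l}+M=\frac M{a_l}\quad(1\le l\le L).$$

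Let $G$ be the matrix with identity diagonal blocks on the $J_l$ and all other entries equal to $-M$. For a real vector $z$ with block sums $t_l$, two applications of the Cauchy–Schwarz inequality give

$$z^TGz=\|z\|_2^2+M\sum_lt_l^2-M\Big(\sum_lt_l\Big)^2\ge M\sum_l\frac{t_l^2}{a_l}-M\Big(\sum_lt_l\Big)^2\ge0 .$$

Both are equalities for the vector $x$ defined by $x_k=a_l/d_l$ on $J_l$. Thus, for $N\ge\sum_ld_l$, the matrix $G$ is the Gram matrix of unit vectors $g_k\in\mathbb R^N$ with $\sum_kx_kg_k=0$.

Complete each orthonormal system $(g_k)_{k\in J_l}$ by a uniformly random orthonormal basis of its orthogonal complement, independently for different $l$. An added vector $h$ is uniform on the unit sphere of a subspace of dimension $d\ge N-1/M$, and is independent of any vector $g$ of another basis. The sixth moment of a coordinate on that sphere is $15/(d(d+2)(d+4))$, so $\mathbb E\langle h,g\rangle^6\le15/d^3$. By Markov's inequality, the probability that $|\langle h,g\rangle|>M$ for some such pair is at most

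$$\frac{15(LN)^2}{M^6(N-1/M)^3}.$$

This is less than $1$ for large $N$, so some completion has coherence exactly $M$.

Let $\alpha$ equal $x$ on $J_2\cup\dots\cup J_L$ and let $\beta$ equal $-x$ on $J_1$, both being zero elsewhere. Then $\mathbf D\alpha=\mathbf D\beta$ and $\|\alpha\|_1=\|\beta\|_1=1/2$, while $\|\alpha\|_0=(L-1)s=c_L/M$. The same example serves in $\mathbb C^N$. ∎

The constant $c_L$ exceeds the one in (7) by $c_L+1/(2c_L)-\sqrt2>0$. For every $L\ge3$, the threshold $c_L/M$ is larger than the general one in (5) exactly when $M<1/(2L-3)$. By comparison, (7) can improve on (5) only for $L\le6$.

## 6. CONCLUSION

The recovery theorems and uncertainty principles of [3] all follow from inequality (4), whose proof is one coordinate estimate and two summations. For unions of $L\ge3$ orthonormal bases, the same inequality gives the best constant $c_L$ for which $\|\alpha\|_0<c_L/M$ guarantees $\ell^1$ uniqueness in all dimensions.

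Our extremal examples need $N$ to be large relative to $1/M$. They do not decide whether $c_L$ remains optimal for perfectly incoherent dictionaries, where $M=1/\sqrt N$.

## 7. REFERENCES

[1] D.L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Trans. Inform. Theory*, vol. 47, no. 7, pp. 2845–2862, 2001.

[2] M. Elad and A.M. Bruckstein, "A generalized uncertainty principle and sparse representation in pairs of bases," *IEEE Trans. Inform. Theory*, vol. 48, no. 9, pp. 2558–2567, 2002.

[3] R. Gribonval and M. Nielsen, "Sparse decompositions in 'incoherent' dictionaries," in *Proc. IEEE Int. Conf. Image Processing*, 2003.

[4] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inform. Theory*, vol. 49, no. 12, pp. 3320–3325, 2003.

[5] J.A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

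[6] C.-J. Li and Y.-J. Zhong, "Piecewise sparse recovery in unions of bases," arXiv:1903.01208, 2019.

[7] A. Feuer and A. Nemirovski, "On sparse representation in pairs of bases," *IEEE Trans. Inform. Theory*, vol. 49, no. 6, pp. 1579–1581, 2003.

[8] P. Kuppinger, G. Durisi, and H. Bölcskei, "Improved sparsity thresholds through dictionary splitting," arXiv:0908.1676, 2009.

[9] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[10] D.L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci. USA*, vol. 100, no. 5, pp. 2197–2202, 2003.

[11] Y. Shen, C. Yu, Y. Shen, and S. Li, "An open problem on sparse representations in unions of bases," arXiv:2109.07782, 2021.
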